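\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.33in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem formulation}

\newcommand{\KK}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bP}{\mathbf{P}}
\DeclareMathOperator{\trdeg}{trdeg}

\title{On observable rational realizations of input-output equations:\\ a short proof}
\author{Claude}
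\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Falkensteiner, Pavlov and Sendra proved that a first order input-output equation with a rational realization also has an observable one. We give a short proof that works over any field of characteristic zero, without extending the field. A commutator identity shows that the differential field generated by input and output is closed under partial differentiation in the input and its derivatives. By a linear dependence argument, this field is then generated by the input and by functions of the state alone, and L\"uroth's theorem supplies the new state. The intermediate statement is a case of a recent result of Demin, Pogudin and Rackauckas; our argument avoids their Pad\'e approximation and their variable-by-variable extraction of coefficients. With Castelnuovo's theorem in place of L\"uroth's, the same proof covers second order equations over algebraically closed fields of characteristic zero.
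\end{abstract}

\noindent\textbf{keywords} input-output equations, rational realizations, observability, proper parametrization, L\"uroth's theorem

\section{Introduction}

A rational control system with input $u$, output $y$ and states $\bx=(x_1,\ldots,x_N)$ has the form
\begin{equation}\label{eq-system}
\Sigma=\begin{cases}\bx'=\mathbf{p}(u,\bx),\\ y=q(u,\bx),\end{cases}
\end{equation}
with rational right-hand sides. Eliminating the states leaves one algebraic differential equation $F=0$ in $u$ and $y$, the \emph{input-output equation} (IO-equation), and $\Sigma$ is called a \emph{realization} of $F$. The realization is \emph{observable} if its states are rational functions of $u$, $y$ and their derivatives.

Forsman~\cite{For} related realizability of equations without input to unirationality. Pavlov and Pogudin~\cite{PP} allowed an input and showed that the number of states can be lowered to the order of $F$ in $y$. Observability can be achieved if the state space may be an arbitrary variety~\cite{Bar,NvS}. On an affine space this can fail in order three; see \cite[Section~4]{For} and \cite[Section~3]{FPS}. The main theorem of Falkensteiner, Pavlov and Sendra \cite[Theorem~3.10]{FPS} is that every realizable $F\in\KK[u,u',y,y']$, where $\KK\subseteq\CC$, has an observable realization. They prove the same for $F\in\KK[u,y,y',y'']$ over the algebraic closure of $\KK$ \cite[Theorem~3.7]{FPS}, and leave general second order equations open.

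The difficulty is the input. L\"uroth's theorem over the field $\KK(u,u',\ldots)$ does give a proper parametrization of the curve $F=0$. However, the new parameter may depend on $u$, and then its time derivative involves $u'$, which \eqref{eq-system} forbids. The proof in \cite{FPS} reparametrizes an auxiliary space curve and derives a differential equation for the change of parameter. It shows by a theorem of Vo, Grasegger and Winkler~\cite{VGW} that this equation is linear or of Riccati type, chooses a general solution of degree one, and checks that projection to the plane preserves properness.

The shortest earlier route known to us goes through a theorem of Demin, Pogudin and Rackauckas \cite[Theorem~4.1 and Proposition~4.7]{DPR}, which extends work of Wang and Sontag~\cite{WS}. It says that the normalized coefficients of an observable function, viewed as a reduced fraction in $u,u',\ldots$, are observable. Together with L\"uroth's theorem, this implies the theorem of \cite{FPS}. The proof in \cite{DPR} has three parts. The partial derivative of an observable function in the \emph{highest} input derivative occurring in it is shown to be observable. The coefficients in that one variable are recovered by Pad\'e approximation. An induction on the orders, using an auxiliary coprime linear combination of coefficients, handles the other variables.

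Our contribution is a simpler argument. If $D$ is the time derivative and $\partial_j=\partial/\partial u^{(j)}$, then
\[ \partial_j=\partial_{j+1}D-D\partial_{j+1}. \]
The field of observable functions is visibly closed under $\partial_j$ for large $j$, so it is closed under \emph{every} $\partial_j$. All the input variables can then be removed at once, by differentiating a shortest linear relation. The complete proof consists of Lemma~\ref{lem-stable}, Lemma~\ref{lem-split} and the paragraph proving Theorem~\ref{thm-main}. Beyond elementary field theory, it uses only L\"uroth's theorem. It applies in characteristic zero to realizations with any number of states, and it keeps the field of coefficients.

The individual tools are not new. The statement of Lemma~\ref{lem-split} follows from \cite[Proposition~4.7]{DPR}, and the idea of reaching it through partial derivatives in the input also appears there. Brackets of $D$ with the $\partial_j$ are a standard device for removing input derivatives from state equations~\cite{DR,MK}. The shortest relation argument is the classical proof that a differential field is linearly disjoint from the constants of an extension; see \cite[Chapter~II, \S1]{Kol}.

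Section~\ref{sec-prelim} fixes the definitions. Section~\ref{sec-observable} proves the theorem, gives a formula for the new state of a one-state system, and settles the second order case over algebraically closed fields of characteristic zero. Section~\ref{sec-real} records the consequence for real first order equations.

\section{Preliminaries}\label{sec-prelim}

\subsection{Basics on rational function fields}

Throughout, $\KK$ is a field of characteristic zero. We use two classical theorems; the second is needed only in order two.

\begin{theorem}[L\"uroth; see {\cite[Chapter~1]{Sch}}]\label{thm-luroth}
Let $\KK\subseteq E\subseteq\KK(x_1,\ldots,x_N)$ be a field with $\trdeg_\KK E\le1$. Then $E=\KK$ or $E=\KK(z)$ for some $z$. If $N=1$ and $E\ne\KK$, one may take for $z$ any coefficient outside $\KK$ of the minimal polynomial of $x_1$ over $E$.
\end{theorem}

\begin{theorem}[Castelnuovo; see {\cite[Chapter~V]{Bea}}, \cite{Zar}]\label{thm-castelnuovo}
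Let $\KK$ be algebraically closed, and let $\KK\subseteq E\subseteq\KK(x_1,\ldots,x_N)$ be a field with $\trdeg_\KK E=2$. Then $E=\KK(z_1,z_2)$ for some $z_1,z_2$.
\end{theorem}

Both are often stated for $N=\trdeg_\KK E$. The general case reduces to this one by restriction to a general affine subspace of that dimension.

\subsection{Input-output equations and rational realizations}

Write $u^{(\infty)}$ for the indeterminates $u,u',u'',\ldots$ and put $U=\KK(u^{(\infty)})$. A system~\eqref{eq-system} \emph{over $\KK$} has $p_1,\ldots,p_N,q\in\KK(u,\bx)$. Its \emph{Lie derivative} is the $\KK$-derivation $D$ of $U(\bx)$ given by
\[ Dx_i=p_i,\qquad Du^{(j)}=u^{(j+1)}. \]
The derivatives of the output are $P_i=D^iq\in\KK(u,\ldots,u^{(i)},\bx)$.

\begin{definition}\label{def-io}
Let $n$ be the least index such that $P_0,\ldots,P_n$ are algebraically dependent over $U$, and put $\bP=(P_0,\ldots,P_n)$. By Gauss's lemma, the polynomials in $\KK[u^{(\infty)},y,\ldots,y^{(n)}]$ that vanish under $y^{(i)}\mapsto P_i$ are the multiples of one irreducible polynomial $F$. We call $F$ the \emph{IO-equation} of $\Sigma$ and $n$ its \emph{order}. We call $\Sigma$ a \emph{realization} of $F$ over $\KK$.
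\end{definition}

This is the polynomial obtained by differential elimination of $\bx$; see \cite[Definition~2.4 and Remark~2]{PP}. We do not require $N=n$.

\begin{definition}[{\cite[Definition~3.3]{FPS}}]\label{def-observable}
The realization $\Sigma$ is \emph{observable} if $U(\bP)=U(\bx)$, that is, if $N=n$ and $\bP$ is a proper parametrization of the hypersurface $F=0$.
\end{definition}

Since $\bP$ does not involve $u^{(j)}$ for $j>n$, replacing $U$ by $\KK(u,\ldots,u^{(n)})$ gives the same notion. For its analytic meaning, see \cite[Proposition~3.4]{HOPY}.

\begin{problem}
Given that $F$ has a realization over $\KK$, find an observable realization of $F$ over $\KK$.
\end{problem}

\section{Observable realizations}\label{sec-observable}

Fix a realization $\Sigma$ of $F$ over $\KK$, with $F$ of any order $n$. Put
\[ L=U(P_0,\ldots,P_n),\qquad C=\KK(\bx),\qquad E=L\cap C. \]
Thus $L$ consists of the observable functions, and $E$ of those that depend on the state alone. Let $\partial_j=\partial/\partial u^{(j)}$, acting on $U(\bx)=C(u^{(\infty)})$. In characteristic zero, the common kernel of all the $\partial_j$ is $C$.

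\begin{lemma}\label{lem-stable}
The field $L$ is closed under $D$ and under $\partial_j$ for every $j\ge0$.
\end{lemma}

\begin{proof}
The polynomial $S=\partial F/\partial y^{(n)}$ is not a multiple of $F$, so $S(\bP)\neq0$. Applying $D$ to $F(\bP)=0$ gives $S(\bP)P_{n+1}\in L$. Hence $P_{n+1}\in L$ and $DL\subseteq L$.

For $j>n$, the derivation $\partial_j$ kills $P_0,\ldots,P_n$ and maps $U$ to itself, so $\partial_jL\subseteq L$. For all $j\ge0$ we have
\begin{equation}\label{eq-bracket}
\partial_j=\partial_{j+1}D-D\partial_{j+1}.
\end{equation}
Indeed, both sides are $\KK$-derivations that send $u^{(j)}$ to $1$ and every other $u^{(k)}$ to $0$. Both kill the $x_i$, because $p_i$ involves no derivative of $u$. By \eqref{eq-bracket}, closure under $\partial_{j+1}$ implies closure under $\partial_j$.
\end{proof}

\begin{lemma}\label{lem-split}
For every $r\ge0$, we have $L\cap C(u,\ldots,u^{(r)})=E(u,\ldots,u^{(r)})$.
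\end{lemma}

\begin{proof}
Let $h=A/B\in L$ with $A,B\in C[u,\ldots,u^{(r)}]$. Choose a basis $c_1,\ldots,c_s\in C$ of the $E$-span of the coefficients of $A$ and $B$.

The $c_i$ remain linearly independent over $L$. Otherwise, take a nontrivial relation $\sum\ell_ic_i=0$ over $L$ with the fewest nonzero coefficients, scaled so that one of them is $1$. By Lemma~\ref{lem-stable}, each $\sum(\partial_j\ell_i)c_i=0$ is a shorter relation over $L$, and so is trivial. Thus all $\ell_i$ lie in $L\cap C=E$, a contradiction.

Write $A=\sum A_ic_i$ and $B=\sum B_ic_i$ with $A_i,B_i\in E[u,\ldots,u^{(r)}]\subseteq L$. Then $\sum(hB_i-A_i)c_i=0$, so $hB_i=A_i$ for all $i$. Some $B_i$ is nonzero, and therefore $h\in E(u,\ldots,u^{(r)})$. The reverse inclusion is clear.
\end{proof}

\subsection{First order IO-equations}

\begin{theorem}\label{thm-main}
Let $\KK$ be a field of characteristic zero, and let $F\in\KK[u^{(\infty)},y^{(\infty)}]$ be irreducible of order $n\le1$ in $y$. If $F$ has a realization over $\KK$, then it has an observable realization over $\KK$.
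\end{theorem}

\begin{proof}
By Lemma~\ref{lem-split}, $L=E(u^{(\infty)})$. The $u^{(j)}$ are algebraically independent over $E$, so $\trdeg_\KK E=\trdeg_UL=n$. By L\"uroth's theorem, $E=\KK(\bz)$ for a tuple $\bz$ of $n$ algebraically independent elements (empty if $n=0$). Hence $L=U(\bz)$. Now $D\bz$ and $q$ lie both in $L$ and in $C(u)$, so Lemma~\ref{lem-split} with $r=0$ gives
\[ D\bz=\mathbf{f}(u,\bz),\qquad q=g(u,\bz), \]
with $\mathbf{f}$ and $g$ rational over $\KK$. The system $\bz'=\mathbf{f}(u,\bz)$, $y=g(u,\bz)$ has Lie derivative $D|_L$ and output $q$. It therefore has the same $P_i$ as $\Sigma$, and the same IO-equation. It is observable because $U(\bP)=L=U(\bz)$.
\end{proof}

This contains \cite[Theorem~3.10]{FPS}, whether realizations are taken over the field of coefficients of $F$ or over its algebraic closure: apply the theorem to the field in question.

If the given realization has one state, the new state can be read off from a gcd.

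\begin{proposition}\label{prop-gcd}
Let $N=n=1$. For $i=0,1$, write $P_i=A_i(x)/B_i(x)$ with coprime $A_i,B_i\in U[x]$, and put $H_i=A_i(T)-P_iB_i(T)\in L[T]$. Then the monic gcd $G$ of $H_0$ and $H_1$ lies in $\KK(x)[T]$. It has a coefficient outside $\KK$, and any such coefficient $z$ satisfies $E=\KK(z)$.
\end{proposition}

\begin{proof}
We first recall why $G$ is the minimal polynomial of $x$ over $L$. Clearly $G(x)=0$. Since $P_0\notin U$, the polynomial $H_0$ is irreducible over $U(P_0)$, so $G$ has simple roots. Any root $w$ of $G$ satisfies $A_0(w)/B_0(w)=P_0$ and is thus transcendental over $U$. The $U$-embedding $x\mapsto w$ fixes $P_0$ and $P_1$, so $w$ is conjugate to $x$ over $L$. This proves the claim.

Applying $\partial_j$ to $G(x)=0$ gives a polynomial over $L$ of lower degree that vanishes at $x$. So every $\partial_j$ kills the coefficients of $G$, and $G$ is also the minimal polynomial of $x$ over $E$. Since $x$ is transcendental over $\KK$, we have $G\notin\KK[T]$. Now apply Theorem~\ref{thm-luroth}.
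\end{proof}

Algorithm~1 of \cite{FPS} starts from the same gcd and then searches, by elimination, for a generator that is free of $u$. By Proposition~\ref{prop-gcd}, this search can be omitted.

\begin{example}
For $x'=x$, $y=x^4+ux^2$, we have $P_1=4x^4+(2u+u')x^2$ and
\[ H_0=(T^2-x^2)(T^2+x^2+u),\qquad H_1=(T^2-x^2)(4T^2+4x^2+2u+u'). \]
Thus $G=T^2-x^2$ and $E=\KK(z)$ with $z=x^2$. The new realization is $z'=2z$, $y=z^2+uz$, and its state is recovered as $z=(4y-y')/(2u-u')$. The element $w=x^2+u$ also generates $L$ over $U$, but it cannot serve as a state, since $w'=2(w-u)+u'$.
\end{example}

\subsection{Higher order IO-equations}

The bound on the order entered only through L\"uroth's theorem.

\begin{theorem}\label{thm-higher}
Let $\KK$ have characteristic zero, and let $\Sigma$ be a realization over $\KK$ of an IO-equation $F$ of order $n$. Then $F$ has an observable realization over $\KK$ if and only if $E$ is purely transcendental over $\KK$. In particular, it has one if $n=2$ and $\KK$ is algebraically closed.
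\end{theorem}

\begin{proof}
As before, $\trdeg_\KK E=n$. If $E$ is purely transcendental, the proof of Theorem~\ref{thm-main} applies unchanged. For $n=2$ and $\KK$ algebraically closed, this is so by Theorem~\ref{thm-castelnuovo}.

Conversely, let $\tilde\Sigma$ be an observable realization of $F$ over $\KK$, with states $\tilde\bx$ and fields $\tilde L$ and $\tilde E=\KK(\tilde\bx)$. Both $L$ and $\tilde L$ are fields of fractions of $\KK[u^{(\infty)},y,\ldots,y^{(n)}]/(F)$. The resulting isomorphism $L\to\tilde L$ commutes with the Lie derivatives, since $P_{n+1}$ is determined by differentiating $F$. It commutes with $\partial_j$ for $j>n$, as one sees on generators, and hence with every $\partial_j$ by \eqref{eq-bracket}. It therefore maps $E$, the common kernel of the $\partial_j$ in $L$, onto $\tilde E$.
\end{proof}

The case $n=2$ contains the second order part of \cite[Theorem~3.7]{FPS} and answers the question left open after that theorem. It can also be deduced from \cite[Proposition~4.7]{DPR} and Castelnuovo's theorem.

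\begin{remark}
The proofs of Theorems~\ref{thm-main} and~\ref{thm-higher} carry over to several inputs $u_1,\ldots,u_m$. One uses all the derivations $\partial/\partial u_k^{(j)}$, and \eqref{eq-bracket} holds for each $k$.
\end{remark}

\section{Real realizations}\label{sec-real}

Since Theorem~\ref{thm-main} does not extend the field of coefficients, we may take $\KK=\RR$.

\begin{corollary}
An IO-equation of order at most one in $y$ has a real rational realization if and only if it has an observable real rational realization.
\end{corollary}

In \cite[Corollary~4.11]{FPS} these two existence questions for first order equations receive separate criteria. The corollary shows that they always have the same answer. In order two, Theorem~\ref{thm-higher} reduces the passage from a real realization to an observable real one to the rationality of $E$ over $\RR$. Castelnuovo's theorem does not hold over $\RR$; compare \cite[Example~4.4]{FPS}.

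\end{document}
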